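# A Short Proof of Uniformity for a Markov Chain Monte Carlo Redistricting Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulated redistricting plans are informative only if we know the distribution from which they are drawn. Fifield, Higgins, Imai, and Tarr proposed a Markov chain that reassigns several clusters of precincts at once. They showed that, with an exact acceptance ratio and under three conditions, its stationary distribution is uniform over contiguous plans. Their proofs rely on preliminary lemmas about families of edge sets and clusterings. We give a direct proof that needs no lemmas: every move has a reverse move of the same probability, so the transition matrix is symmetric. Symmetry requires only their condition that the number of clusters be drawn independently of the current plan and clustering. Their irreducibility condition then gives uniqueness. The argument allows any rule for selecting clusters, provided that the selection probability is normalized for restarts. A six-precinct example shows that the form of this normalization matters.

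**Keywords:** detailed balance, graph partitions, Metropolis-Hastings algorithm, redistricting, Swendsen-Wang algorithm

## 1 Introduction

A common way to evaluate a redistricting plan is to compare it with simulated alternatives. Early simulators grew districts from random seeds and offered no control over the resulting distribution (e.g., Cirincione *et al.*, 2000; Chen and Rodden, 2013). Fifield *et al.* (2017, 2020) instead built a Markov chain on the cluster algorithms of Swendsen and Wang (1987) and Barbu and Zhu (2005). Their main theorem states that, under three conditions, the exact version of this chain has a uniform stationary distribution over contiguous plans.

However, the existing proofs are long. They record which clusters an iteration forms but not which edges formed them. They must therefore compare sums over edge sets in the current and proposed plans. The 2017 proof does so through five lemmas, followed by separate treatments of detailed balance and the acceptance ratio. The journal version shortens the preliminaries to two lemmas but keeps these families of edge sets.

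We hold the edges fixed. The probability of a move is then a single product, which does not change when the move is reversed. In Section 2, we state the algorithm and the theorem, give two corollaries, and compare the argument with earlier work. In Section 3, we work through a small example. Section 4 concludes, and the Supplementary Appendix contains the proofs.

## 2 The Simulator and Its Stationary Distribution

In this section, we first fix notation and describe the chain. We then state the theorem and two consequences of its proof. Equation and section numbers attributed to Fifield *et al.* refer to their 2017 paper.

### 2.1 Redistricting Plans as Graph Partitions

Let $G=(V,E)$ be a finite adjacency graph. A partition $\mathbf v$ of $V$ is *valid* if it consists of $n$ nonempty connected blocks, called districts. We write $\Omega(G,n)$ for the set of valid partitions, and $E(\mathbf v)$ for the set of edges with both ends in the same district.

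For $A\subseteq E(\mathbf v)$, each connected component of $(V,A)$ lies in one district. A nonempty set $S$ of such components is *admissible* in $\mathbf v$ if its members are pairwise non-adjacent in $G$, and each member is a proper subset of its district and is adjacent to another district. We use two counts:

- $d(C,\mathbf v)$ is the number of districts adjacent to a component $C$, other than its own.
- $c(S,\mathbf v)$ is the number of edges of $E(\mathbf v)$ that *leave* a member of $S$, i.e., that have exactly one end in it. These edges form the Swendsen-Wang cut.

### 2.2 The Basic Algorithm and the Main Theorem

Fix $0\le q<1$. (For $q=1$ the chain could never move.)

**Algorithm 1 (Fifield *et al.*, 2017).** *One iteration from $\mathbf v\in\Omega(G,n)$ proceeds as follows.*

**Step 1 (Edges):** *Place each edge of $E(\mathbf v)$ in $A$ independently with probability $q$.*

**Step 2 (Components):** *Let $\mathbf{CP}$ be the set of connected components of $(V,A)$.*

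**Step 3 (Selection):** *Draw an integer $R\geq1$. Select an admissible set $S\subseteq\mathbf{CP}$ of size $R$ by any random rule depending on $(\mathbf{CP},\mathbf v,R)$.*

**Step 4 (Swaps):** *Move each $C\in S$ to a destination chosen independently and uniformly from the $d(C,\mathbf v)$ other districts adjacent to it. If the result $\mathbf v^*$ is not valid, repeat the selection and the swaps with the same $R$. If no valid result can be generated, end the iteration at $\mathbf v$.*

**Step 5 (Acceptance):** *Replace $\mathbf v$ by $\mathbf v^*$ with probability*

$$
\alpha=\min\left\{1,\frac{w(\mathbf v^*)}{w(\mathbf v)}\right\},\qquad\text{where}\quad w(\mathbf u)=P(S\mid\mathbf{CP},\mathbf u,R)\,(1-q)^{c(S,\mathbf u)}. \tag{1}
$$

This is the exact ratio in their equation (4). The selection probability $P$ is normalized for restarts. Suppose that one pass through Steps 3 and 4 selects $S$ with probability $s(S)$ and gives a valid result with probability $Z$. We put $P(S\mid\mathbf{CP},\mathbf v,R)=s(S)/Z$, or zero if $Z=0$. Summing a geometric series, the loop ends with $S$ and a given valid choice of destinations with probability

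$$
P(S\mid\mathbf{CP},\mathbf v,R)\prod_{C\in S}\frac1{d(C,\mathbf v)}. \tag{2}
$$

**Theorem 1 (Fifield *et al.*, 2017).** *Consider Algorithm 1 with the exact acceptance probability (1), and assume the following.*

1. *The chain can travel from any valid partition to any other.*
2. *Some proposal that can occur has $0<\alpha<1$.*
3. *The distribution of $R$ depends on neither $\mathbf v$ nor $\mathbf{CP}$.*

*Then the uniform distribution on $\Omega(G,n)$ is the unique stationary distribution, and the chain converges to it from every starting plan. Moreover, Condition 3 alone implies that the transition matrix is symmetric.*

The proof is in Appendix A.1. We add three remarks.

First, the theorem covers the chain that Fifield *et al.* analyze. Their equation (26) describes Steps 3 and 4 by the product (2), which is the only property of the selection rule that we use. Their Section A.2 selects components whose removal leaves every district connected. Under such a rule, each member of $S$ touches the unmoved, connected part of both its old district and its destination. No swap can then fail, whether validity is tested at the end or, as in their Step 4, after each swap. Hence $Z=1$, and $P$ is simply the probability of selecting $S$.

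Second, we also allow rules under which a pass can fail. Suppose that success depends on $S$ alone, as it does for $R=1$. For a successful $S$, the value $P$ is then the probability that the loop ends with $S$, as in their equation (42). For $R>1$, success can also depend on the destinations, because an arriving component may reconnect a district that a departing one splits. Section 3.2 shows that the definition $P=s/Z$ matters in this case. The theorem also holds if validity is tested after each swap and the swaps are made in uniformly random order (Appendix A.2). We make no claim for a fixed order combined with a rule under which passes can fail.

Third, Condition 2 serves only to give aperiodicity, and it is unnecessary when $q>0$. Indeed, $A=E(\mathbf v)$ then has positive probability, and in that event no set is admissible and the chain stays at $\mathbf v$.

### 2.3 Weighted Targets and the Approximate Ratio

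Constraints such as population balance are often encoded by weighting plans. The proof accommodates this directly and recovers the acceptance probability in equation (41) of Fifield *et al.*, with a common edge probability $q$.

**Corollary 1.** *Assume Condition 3, and let $g$ be a positive function on $\Omega(G,n)$. If $w(\mathbf u)$ is replaced by $g(\mathbf u)w(\mathbf u)$ in (1), then the distribution proportional to $g$ is stationary.*

Because $P$ can be expensive to compute, their equation (5) approximates the acceptance probability by

$$
\min\left\{1,\ \left(\frac{|\mathbf B(\mathbf{CP},\mathbf v)|}{|\mathbf B(\mathbf{CP},\mathbf v^*)|}\right)^{R}(1-q)^{c(S,\mathbf v^*)-c(S,\mathbf v)}\right\}, \tag{3}
$$

where $\mathbf B(\mathbf{CP},\mathbf v)$ is the set of components adjacent to a district other than their own. This formula is exact for a variant that rejects instead of restarting.

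**Corollary 2.** *Assume Condition 3, and modify Algorithm 1 as follows. In Step 3, draw $R$ components independently and uniformly from $\mathbf B(\mathbf{CP},\mathbf v)$. Stay at $\mathbf v$ unless the draws are distinct, form an admissible set, and lead to a valid partition in Step 4. Accept with probability (3). Then the uniform distribution is stationary, and it is the only stationary distribution if the modified chain satisfies Condition 1.*

### 2.4 Comparison with Existing Proofs

The closest work is that of Fifield *et al.* (2017, 2020), who extend the single-component calculation of Barbu and Zhu (2005). Two elementary facts in our proof also appear in theirs: a swap changes $E(\mathbf v)$ only along the cuts, and it preserves $d(C,\mathbf v)$. We derive both from the observation that no neighbor of a moved component moves.

What disappears is the comparison of all edge sets that produce a given $\mathbf{CP}$, and of all $\mathbf{CP}$ that contain a given $S$. We never compute the probability of $\mathbf{CP}$. Nor do we need to derive the acceptance ratio separately, or to show that only one selection leads from $\mathbf v$ to $\mathbf v^*$.

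The general ideas that we use are well known. Treating the edges as auxiliary variables is due to Edwards and Sokal (1988), and Barbu and Zhu (2007) take this view of Swendsen-Wang cuts. Comparing a cluster move with its reverse is the standard argument for the algorithm of Wolff (1989). Pairing moves by an involution is a familiar way to verify the rule of Metropolis *et al.* (1953) and Hastings (1970); see Tierney (1998) and Andrieu *et al.* (2020). DeFord *et al.* (2019) discuss the non-uniformity caused by redrawing invalid single-node proposals. Our contribution is a direct proof for this chain, which invokes none of these results.

## 3 A Small-scale Study

We illustrate the theorem with six precincts and $n=3$. Nodes 1 and 2 are each adjacent to 3, 4, and 5. Node 6 is adjacent to 1 and 5, and there are no other edges. Let $R$ equal 1 or 2 with equal probability, and let Step 3 be uniform over admissible sets of size $R$. We start from $\mathbf v=234\,|\,15\,|\,6$.

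### 3.1 A Move and Its Reverse

Take $q<1/2$ and $A=\emptyset$, and move node 1 to obtain $\mathbf u=1234\,|\,5\,|\,6$. The nodes that can be moved singly are 1, 3, 4, and 5 in $\mathbf v$, and 1 and 2 in $\mathbf u$. The two directions have the following factors.

| | $\Pr(A)$ | $\Pr(R=1)$ | $P$ | $1/d$ | $\alpha$ |
|---|---|---|---|---|---|
| $\mathbf v\to\mathbf u$ | $(1-q)^3$ | $1/2$ | $1/4$ | $1/2$ | $1$ |
| $\mathbf u\to\mathbf v$ | $(1-q)^4$ | $1/2$ | $1/2$ | $1/2$ | $1/\{2(1-q)\}$ |

Both products equal $(1-q)^3/16$.

### 3.2 The Role of the Normalization

One might instead read $P$ in (1) as the probability $\widetilde P$ that the loop ends with $S$. In this example, that reading gives a chain that satisfies Conditions 1–3 but does not preserve the uniform distribution, for all sufficiently small $q$.

Condition 3 holds by construction. Condition 2 follows from the table, since the two readings agree on valid proposals with $R=1$. For Condition 1, we use Theorem 5 of Akitaya *et al.* (2019): in a 2-connected graph, any two valid partitions are joined by single-node reassignments through valid partitions. Our graph is 2-connected, and each such reassignment has positive probability.

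Now set $q=0$, and let $N(S,\mathbf v)$ count the valid choices of destinations. A move from $\mathbf v$ to $\mathbf v^*$ is proposed and accepted with probability

$$
\frac{\Pr(R)\,\min\{\widetilde P(S\mid\mathbf{CP},\mathbf v,R),\ \widetilde P(S\mid\mathbf{CP},\mathbf v^*,R)\}}{N(S,\mathbf v)}.
$$

If removing $S$ leaves every district connected, then $N=\prod_{C\in S}d(C,\mathbf v)$ in both directions, so the move and its reverse are equally likely. The only other move out of $\mathbf v$ exchanges nodes 1 and 2, giving $\mathbf v^*=134\,|\,25\,|\,6$. Here $N(S,\mathbf v)=1$, because node 1 must reconnect 3 and 4. But $N(S,\mathbf v^*)=2$, because node 1 may join either 5 or 6. The reverse move is therefore half as likely.

Under the uniform distribution, more probability thus leaves $\mathbf v$ than enters it. By continuity, the same is true for small $q>0$.

## 4 Concluding Remarks

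The uniformity theorem of Fifield *et al.* follows from pairing each move with its reverse while holding the edges and the selected components fixed. The same calculation handles weighted targets and gives a variant for which their inexpensive ratio is exact. It says nothing about mixing times, and it does not bound the error of using (3) while retaining restarts.

## A Supplementary Appendix

### A.1 Proof of Theorem 1

Let $K$ be the transition matrix, and let $\mathbf v\ne\mathbf v^*$ be valid partitions. A *move* from $\mathbf v$ to $\mathbf v^*$ is a choice of an edge set $A\subseteq E(\mathbf v)$, an admissible set $S$ of components of $(V,A)$, and destinations that turn $\mathbf v$ into $\mathbf v^*$.

**Every move has a reverse.** Fix a move, and let $C\in S$. Since the members of $S$ are non-adjacent, no node outside $C$ and adjacent to it is moved. The set of districts containing such nodes is therefore the same before and after the move. This set includes the destination of $C$. It also includes the old district of $C$, which is connected and properly contains $C$. Hence $S$ is admissible in $\mathbf v^*$, each $C$ can be sent back, and $d(C,\mathbf v^*)=d(C,\mathbf v)$. Components move whole, so $A\subseteq E(\mathbf v^*)$. Keeping $A$ and $S$ and sending each $C$ back is thus a move from $\mathbf v^*$ to $\mathbf v$, whose own reverse is the original move.

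**A move and its reverse are equally likely.** An edge that leaves no member of $S$ either lies inside one or joins two unmoved nodes. It therefore belongs to both $E(\mathbf v)$ and $E(\mathbf v^*)$ or to neither, so

$$
k:=|E(\mathbf v)|-c(S,\mathbf v)=|E(\mathbf v^*)|-c(S,\mathbf v^*).
$$

Step 1 produces $A$ with probability $q^{|A|}(1-q)^{k-|A|}(1-q)^{c(S,\mathbf v)}$. Multiplying by $\Pr(R)$, by (2), and by $\alpha$, we find that the move is proposed and accepted with probability

$$
\left[\frac{q^{|A|}(1-q)^{k-|A|}\,\Pr(R)}{\prod_{C\in S}d(C,\mathbf v)}\right]\min\{w(\mathbf v),w(\mathbf v^*)\}. \tag{4}
$$

(If $w(\mathbf v)=0$, the move is never proposed and (4) is zero.) By Condition 3, $\Pr(R)$ is the same in both directions, so reversal leaves (4) unchanged. Summing over moves gives $K(\mathbf v,\mathbf v^*)=K(\mathbf v^*,\mathbf v)$.

**Conclusion.** Since $K$ is symmetric, its columns sum to one, and the uniform distribution is stationary. Any stationary $\pi$ satisfies $\pi(\mathbf v)=\sum_{\mathbf u}K(\mathbf v,\mathbf u)\pi(\mathbf u)$. The maximum of $\pi$ therefore spreads along every possible transition, and $\pi$ is constant by Condition 1. Finally, Condition 2 gives $K(\mathbf v,\mathbf v)>0$ for some $\mathbf v$, so the chain is aperiodic. A finite, irreducible, aperiodic chain converges to its stationary distribution (Levin and Peres, 2017, Theorem 4.9). $\square$

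### A.2 Proofs of the Extensions

**Corollary 1.** With the modified acceptance probability, $g(\mathbf v)$ times the probability of a move equals the bracket in (4) times $\min\{g(\mathbf v)w(\mathbf v),\,g(\mathbf v^*)w(\mathbf v^*)\}$. Reversal leaves this unchanged, so $g(\mathbf v)K(\mathbf v,\mathbf v^*)=g(\mathbf v^*)K(\mathbf v^*,\mathbf v)$. Summing over $\mathbf v$ proves stationarity. $\square$

**Corollary 2.** Each admissible $S$ of size $R$ is drawn with probability $R!/|\mathbf B(\mathbf{CP},\mathbf v)|^R$, and there are no restarts. Thus (2) holds with this value of $P$, for which (1) is exactly (3). The proof of Theorem 1 applies unchanged. $\square$

**Testing after each swap.** Suppose that the swaps are made in uniformly random order, that a pass fails as soon as the partition becomes invalid, and that $Z$ is the success probability under this test. Then (2) and (4) are multiplied by the fraction of orders that pass. Undoing the swaps in the opposite order visits the same partitions, so this fraction is the same for a move and its reverse. The transition matrix remains symmetric, and the conclusion follows as before. $\square$
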